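# Shifts Without Injectivity: Deciding Differential Privacy for Programs with Hidden Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-state programs that add Laplace noise to each input of an unbounded stream, take maxima without revealing which argument won, and reveal comparisons or winning indices. Thresholds count as inputs, and no real values are output. The class contains both AboveThreshold and Report Noisy Max. We prove that such a program is differentially private if and only if every run can be repaired, after an adjacent change of input, by a shift of the noise of uniformly bounded ℓ₁ norm. The repairs need not be injective. For equal noise rates, the repair cost κ determines the privacy cost up to a factor O(log κ), whatever the length of the stream, and this factor is tight. Privacy is decidable, in linear time for each fixed number of variables. Among sets of hidden operations built from min and max, the characterization holds exactly when all are maxima or all are minima.

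## 1 Introduction

Differential privacy [10] limits how much one person's data can affect the output distribution of an algorithm. The Sparse Vector Technique (SVT) and Report Noisy Max achieve it at a cost that does not grow with the number of queries read. Such guarantees are easy to get wrong [14], which makes them a natural target for automatic verification.

Verification is undecidable in general [4]. However, Chadha, Sistla and Viswanathan [7] gave a decision procedure for DiPA, an automaton model of SVT, and this was later extended to several variables [8]. The manuscript [1], which is our starting point, explains the one-variable result through **couplings**: a DiPA is private exactly when a suitable shift of its noise proves it private.

These characterizations assume **output distinction**, meaning that the output reveals the result of every comparison. Report Noisy Max violates this assumption, since it updates its running maximum silently. The manuscript [1] asks for a model that captures it, and conjectures that the optimal coupling cost of a DiPA is its true privacy cost.

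We answer the first question for programs with any number of variables and arbitrary **hidden maxima**. Shifts must now depend on the noise, and a noise-dependent shift normally proves privacy only if it is injective [17, 18]. Our main finding is that injectivity can be dropped. Let κ be the worst-case ℓ₁ cost of repairing a single run after an adjacent change of input.

We first show that a path with noise rates in $[\lambda_{\min},\lambda_{\max}]$ has privacy cost between $\lambda_{\min}\kappa$ and $C\lambda_{\max}\kappa\log(2+\kappa)$, for an absolute constant $C$ (Theorem 4.6). The logarithm is necessary (Proposition 4.10). We then characterize private programs by two forbidden structures and obtain a decision procedure (Theorem 4.14). Finally, we show that bounded repairs stop implying privacy for every set of hidden min/max operations other than pure maxima or pure minima (Theorem 5.2).

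Our model is narrower than DiPA in two respects: every sample reads an input, and outputs are discrete. The constant $C$ and the running time's dependence on the number of variables are large.

## 2 Differential Privacy

An input is a vector $a\in\mathbb R^n$ of query answers. Inputs $a,a'$ are **adjacent** if $\|a-a'\|_\infty\le1$. Given **rates** $\lambda_i>0$ and a parameter $\varepsilon>0$, the **samples** are $Y_i=a_i+Z_i$, where the $Z_i$ are independent with density $\frac{\lambda_i\varepsilon}2e^{-\lambda_i\varepsilon|z|}$. Up to a null set, each possible outcome of our programs is an event $Y\in E$ for a nonempty open cone $E$, which need not be convex.

**Definition 2.1** (Privacy cost). Let $p_\varepsilon(a)=\mathbb P[Y\in E]$. We define

$$\mathrm{loss}_\varepsilon(E)=\sup_{a,a'\text{ adjacent}}\log\frac{p_\varepsilon(a)}{p_\varepsilon(a')},\qquad \mathrm{cost}(E)=\sup_{\varepsilon>0}\frac{\mathrm{loss}_\varepsilon(E)}{\varepsilon}.$$

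**Observation 2.2.** *Since $p_\varepsilon(a)=p_1(\varepsilon a)$, the cost of $E$ is the Lipschitz constant of $\log p_1$ for the $\ell_\infty$ norm. Multiplying all rates by a constant multiplies the cost by that constant.*

## 3 Couplings and Shifts

Suppose that the input moves from $a$ to $a+\Delta$. A coupling strategy in the sense of [1] chooses one vector $\gamma$ with $E+\gamma\subseteq E$, and pays $\sum_i\lambda_i|\gamma_i-\Delta_i|$. We relax this by allowing a separate shift for every point of $E$, with no consistency requirement.

**Definition 3.1** (Shift cost). Writing $\mathrm{dist}_1$ for ℓ₁ distance, the **shift cost** of $E$ is

$$\kappa(E)=\sup\{\mathrm{dist}_1(y+\Delta,E):y\in E,\ \|\Delta\|_\infty\le1\}.$$

By continuity, $y$ may equally range over the closure of $E$. Cheap shifts are always necessary for privacy.

**Proposition 3.2.** *For every nonempty open cone $E$ and every $\varepsilon>0$, we have $\mathrm{loss}_\varepsilon(E)\ge\varepsilon\lambda_{\min}\kappa(E)$.*

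*Proof.* Fix $y\in E$ and $\|\Delta\|_\infty\le1$, and let $D=\mathrm{dist}_1(y+\Delta,E)$. As the integer $m$ grows, $p_\varepsilon(my)\to1$. For $0<\theta<\varepsilon\lambda_{\min}$, Markov's inequality gives

$$p_\varepsilon(my+m\Delta)\le\mathbb P[\|Z\|_1\ge mD]\le e^{-\theta mD}\,\mathbb E\,e^{\theta\|Z\|_1},$$

and the expectation is finite. The two inputs are $m$ adjacent steps apart, so letting $m\to\infty$ gives $\mathrm{loss}_\varepsilon(E)\ge\theta D$. □

### 3.1 Why hidden maxima need new shifts

Consider the event $\max_Ay<\max_By$, for disjoint sets $A,B$ of size $m$. Raising the winner of $B$ by 2 repairs any run, so $\kappa\le2$. A fixed shift must satisfy $\gamma_u\le\gamma_v$ for all $u\in A$ and $v\in B$. With unit rates, it therefore costs at least $2m$ when $\Delta$ is $1$ on $A$ and $-1$ on $B$.

Nor can we restore output distinction by announcing the winners. Suppose that each of $m$ disjoint pairs of samples has its maximum above a common noisy threshold. Lowering the threshold shows that $\kappa\le2$. If the winners are announced, a perturbation can reverse all $m$ pairs, and the shift cost becomes at least $2m$.

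## 4 Proving Privacy using Shifts

### 4.1 Transitions, Paths and Programs

**Definition 4.1** (Max programs). Fix $r$ real variables. A **transition** is one of the following:

- $x:=\mathtt{sample}(\lambda)$, which reads the next input and adds noise of positive rational rate $\lambda$;
- $x:=\max(x',x'')$, which includes copying;
- a **test** $x>x'$ or $x\ge x'$.

A **path** is a word of transitions in which variables are assigned before they are used. A **max program** is a regular language of paths, given by a finite automaton.

**Definition 4.2** (Privacy). A program is **$d\varepsilon$-differentially private** if, for every path and every $\varepsilon>0$, the probability of passing all tests changes by a factor of at most $e^{d\varepsilon}$ between adjacent inputs. It is **private** if this holds for some $d$.

This is the pathwise definition of [1]. For a finite-state algorithm that announces the results of its tests, outputs correspond to paths, and the definition is ordinary pure differential privacy. The comparison inside a maximum is never announced. Section 5.1 adds outputs of winning indices.

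### 4.2 Rules and Feasible Sets

Fix a path with samples $N=\{1,\dots,n\}$. Each variable holds the maximum over a set of samples, which we call its **support** and which depends only on the path. A **rule** $(u,B)$ is the constraint $y_u<\max_By$. Suppose that a test has left support $B$ and right support $A$. If it is strict, it gives the rules $(u,B)$ for $u\in A$. If it is weak, it gives them for $u\in A\setminus B$.

Let $E$ be the open cone defined by all these rules. A vector with distinct coordinates passes the tests exactly when it lies in $E$. The path is **live** if $E\ne\emptyset$. Other paths have probability zero on every input, so we consider only live ones.

**Definition 4.3.** A set $F\subseteq N$ **enables** $u$ if $F$ meets $B$ for every rule $(u,B)$. A sequence of distinct samples is **legal** if each is enabled by its predecessors. A set is **feasible** if it has a legal order.

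The feasible sets form an antimatroid [13]. We write $\{y>t\}$ for $\{i:y_i>t\}$, and use four elementary facts.

- **(F1)** If $G$ and $F$ are feasible, every legal order of $G$ extends to one of $G\cup F$: append $F\setminus G$ as it appears in a legal order of $F$. Hence each set $A$ has a largest feasible subset $A^\circ$.
- **(F2)** A feasible set enables its own elements, and stays feasible when we add elements that it enables.
- **(F3)** If $G\subseteq A$ and $G$ is feasible, then $A^\circ=G$ exactly when $G$ enables no element of $A\setminus G$. This follows from (F1) and (F2).
- **(F4)** We have $y\in E$ exactly when $\{y>y_u\}$ enables $u$ for every $u$. In that case all sets $\{y>t\}$ are feasible. A vector that is nonincreasing along a legal order of $N$ lies in the closure of $E$.

**Definition 4.4** (Width). Write $\oplus$ for symmetric difference. For feasible $G\subseteq F$, let

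$$\mathrm{rad}(G,F)=\max_{G\subseteq A\subseteq F}\ \min\{|A\oplus H|:H\text{ feasible},\ G\subseteq H\subseteq F\}.$$

The **width** $w(G,F)$ is the maximum of $\sum_j\mathrm{rad}(F_{j-1},F_j)$ over chains of feasible sets $G\subseteq F_0\subseteq\dots\subseteq F_m\subseteq F$. We put $w(E)=w(\emptyset,N)$.

Call the step $(G,F)$ **blocked** if $G$ fails to enable some element of $F$. By (F2) and (F3), this is equivalent to $\mathrm{rad}(G,F)\ge1$. Along any chain of feasible sets, the widths of the steps sum to at most $w(E)$.

**Lemma 4.5.** $\kappa(E)\ge2w(E)$.

*Proof.* Take a feasible chain $F_0\subseteq\dots\subseteq F_m$ and sets $A_j$ attaining $\mathrm{rad}(F_{j-1},F_j)$. Let $R=\kappa+4$ and $y=R\sum_{j=0}^m\mathbf 1_{F_j}$. By (F1) and (F4), $y$ lies in the closure of $E$. Let $\Delta$ be $1$ on each $A_j\setminus F_{j-1}$ and $-1$ elsewhere, and put $y'=y+\Delta$.

For $0<\delta\le1$, choose $z\in E$ with $\|z-y'\|_1\le\kappa+\delta$. Suppose that $|t-R(m-j+1)|<1$ for some $j\in\{1,\dots,m\}$. Then $\{y'>t\}=A_j$. Since $\|z-y\|_\infty\le\kappa+2$, the feasible set $\{z>t\}$ lies between $F_{j-1}$ and $F_j$. Therefore

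$$\kappa+\delta\ge\|z-y'\|_1=\int|\{z>t\}\oplus\{y'>t\}|\,dt\ge2\sum_j\mathrm{rad}(F_{j-1},F_j).\qquad\square$$

### 4.3 The Privacy Cost of a Path

**Theorem 4.6.** *There is an absolute constant $C$ such that the event $E$ of every live path of a max program satisfies*

$$\lambda_{\min}\,\kappa(E)\ \le\ \mathrm{cost}(E)\ \le\ C\lambda_{\max}\,\kappa(E)\log(2+\kappa(E)).$$

*The upper bound also holds with $w(E)$ in place of $\kappa(E)$.*

The proof bounds the privacy cost by the expected number of samples that nearly violate a rule, and then shows that there are few of them. By Observation 2.2, we may assume that $\lambda_{\max}=\varepsilon=1$. The logarithm of the density $f_u$ of $Y_u$ is then 1-Lipschitz. Define

$$U_t(y)=\{u:y_u>t\text{ and }\{y>t+2\}\text{ does not enable }u\}.$$

**Lemma 4.7.** $\displaystyle\|\nabla\log p_1(a)\|_1\le4\int\mathbb E\big[\,|U_t(Y)|\ \big|\ Y\in E\,\big]\,dt.$

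*Proof.* Fix all samples except $u$. Rules $(u,B)$ bound $y_u$ from above, and all other rules are preserved when $y_u$ increases. The allowed values therefore form an interval $(\alpha,g_u)$, possibly empty, where

$$g_u=\min_{(u,B)}\ \max_{B\setminus\{u\}}y.$$

A nonempty interval contributes $f_u(g_u)-f_u(\alpha)$ to $-\partial p_1/\partial a_u$, where $f_u(\pm\infty)=0$. There are three cases.

- If $g_u=\infty$, the contribution is at most 0.
- If $g_u-\alpha\le1$, it is at most $\int_\alpha^{g_u}f_u$, because $|f_u'|\le f_u$.
- Otherwise it is at most $f_u(g_u)\le2\int_{g_u-1}^{g_u}f_u$.

Thus $-\partial p_1/\partial a_u\le2\,\mathbb P[Y\in E,\ g_u\le Y_u+1]$.

Adding a constant to all coordinates preserves $E$, so the partial derivatives sum to zero. Hence $\|\nabla p_1\|_1$ is twice the sum of their negative parts. Finally, if $g_u\le y_u+1$, then $u\in U_t(y)$ for every $t\in[y_u-1,y_u)$. Sum over $u$ and divide by $p_1(a)$. □

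The next lemma is the main step, and is proved in Section 8.1. If $U_t$ is large, we can raise a few samples so that half of $U_t$ is free to move upward. This produces exponentially many other configurations in $E$, so the original one must have been unlikely.

**Lemma 4.8.** *There is an absolute constant $C_1$ with the following property. For every $t$ and all feasible $G\subseteq F$, with $k=w(G,F)$,*

$$\mathbb E\big[\,|U_t(Y)|\ \big|\ Y\in E,\ \{Y>t+6\}=G,\ \{Y>t\}=F\,\big]\le C_1k\log(2+k).$$

*Proof of Theorem 4.6.* The lower bound is Proposition 3.2. For $y\in E$ and $\theta\in[0,6)$, the sets $\{y>\theta+6j\}$ with $j\in\mathbb Z$ form a feasible chain. Integrating over $\theta$ gives

$$\int w(\{y>t+6\},\{y>t\})\,dt\le6w(E).$$

Lemmas 4.7 and 4.8 now give $\|\nabla\log p_1\|_1\le24C_1w(E)\log(2+w(E))$ at every input. Apply Observation 2.2 and Lemma 4.5. □

**Corollary 4.9.** *A max program is private if and only if the shift costs of its live paths are bounded.*

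In view of the conjecture in [1], one might hope that privacy cost equals shift cost for unit rates. With hidden maxima, Theorem 4.6 is instead optimal up to its constant.

**Proposition 4.10.** *For all large $s$ there is a live path with unit rates, using a number of variables that depends on $s$, such that $\kappa(E)\le3s$ and $\mathrm{cost}(E)\ge(\frac1{16}-o(1))\,s\log s$.*

The proof is in Section 8.2.

### 4.4 Deciding Privacy

Large width has only two causes.

**Definition 4.11.** A **ladder** of size $m$ is a chain of feasible sets with at least $m$ blocked steps. A **bottleneck** is a pair of disjoint subsets $U,V$ of some feasible set $F$, such that every feasible subset of $F$ that meets $U$ contains $V$. It has size $m$ if $|U|,|V|\ge m$.

**Lemma 4.12.** *A ladder or bottleneck of size $m$ implies $w(E)\ge m$. If $m\ge2$ and there is neither, then $w(E)\le2m^{m+1}$.*

Both structures can be detected by automata that read a path in which some positions are marked.

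**Lemma 4.13.** *From $r$ one can compute two finite automata over marked paths, ignoring rates, with the following properties.*

1. *The first accepts some marking $M$ with $|M|\ge m$ exactly when the path is live and has a ladder of size $m$.*
2. *The second accepts a marking $(U,V)$ exactly when the path is live and $(U,V)$ is a bottleneck.*

These lemmas are proved in Section 8.3.

**Theorem 4.14.** *For a max program $P$ with $r$ variables, the following are equivalent.*

1. *$P$ is private.*
2. *For some fixed $\varepsilon>0$, $\mathrm{loss}_\varepsilon$ is bounded over the live paths.*
3. *The shift costs of the live paths are bounded.*
4. *Their ladders and bottlenecks have bounded size.*

*These conditions are decidable in time $h(r)|P|$ for a computable function $h$. If they hold, a valid privacy constant $d$ is computable. If they fail, then for every fixed $\varepsilon$ the worst loss over live paths of length at most $n$ is $\Theta(n)$.*

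*Proof.* Clearly (1) implies (2). Proposition 3.2 gives (2)⇒(3). Lemmas 4.5 and 4.12 give (3)⇒(4). Lemma 4.12 and Theorem 4.6 give (4)⇒(1).

For the algorithm, take the product of $P$ with each automaton of Lemma 4.13, and delete the states that lie on no accepting run. Search for either of two patterns:

- in the first product, a cycle with a marked edge;
- in the second, a cycle with a $U$-marked edge and a cycle with a $V$-marked edge, one reachable from the other.

Using strongly connected components, this takes time linear in the size of the products.

If a pattern exists, repeating its cycles $m$ times gives a live path of length $O(m)$ with a ladder or bottleneck of size $m$. Its loss is at least $2m\varepsilon\lambda_{\min}$. Comparing densities shows that a path of length $n$ has loss at most $n\varepsilon\lambda_{\max}$, so the growth is linear.

Otherwise, let $m\ge2$ exceed the number of states of both products. An accepting run has fewer than $m$ edges that lie on no cycle. In the first product, these include all its marked edges. In the second, they include all its $U$-marked edges or all its $V$-marked edges. So there is no ladder or bottleneck of size $m$, and $w\le2m^{m+1}$ on every live path. Theorem 4.6, whose constant is effective, supplies $d$. □

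## 5 Program Model Extensions

### 5.1 Reporting Winners

Add a transition $\mathtt{output}\ \arg\max x$, which reveals the index of the sample held by $x$. An outcome is now a path together with its reported indices, and we require the privacy inequality for every outcome. Report Noisy Max keeps a running maximum and uses this transition once, at the end.

**Proposition 5.1.** *A program with index outputs and $r$ variables can be converted in linear time into a max program with $2r$ variables that has the same outcome events, up to null sets. Hence its privacy is decidable by Theorem 4.14.*

*Proof.* Give each variable $x$ a companion $\hat x$. After sampling $x$, copy it to $\hat x$. After $x:=\max(x',x'')$, allow either $\hat x:=\hat x'$ or $\hat x:=\hat x''$. Replace each output of $\arg\max x$ by the test $\hat x\ge x$.

On each new path, $\hat x$ holds one fixed sample from the support of $x$, and the test says that this sample is the winner. So each new path describes an old outcome. Conversely, an old outcome of positive probability contains a point with distinct coordinates. Following the true winners at that point gives a new path with the same reported indices. □

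### 5.2 Other Hidden Operations

Let $\mathcal O$ be a set of operations, each given by an expression in min and max. The median of three values is an example. An **$\mathcal O$-program** uses copying and these operations in place of max. The event of a path is the open cone of vectors with distinct coordinates that pass its tests.

**Theorem 5.2.** *The following are equivalent.*

1. *Every $\mathcal O$-program whose live paths have bounded shift cost is private.*
2. *Every operation in $\mathcal O$ is the maximum of some of its arguments, or every operation in $\mathcal O$ is the minimum of some of its arguments.*

*If (2) fails, some $\mathcal O$-program has $\kappa\le2$ on every path and unbounded loss for every $\varepsilon>0$.*

*Proof.* If (2) holds, apply Corollary 4.9, negating all values in the case of minima.

Suppose that (2) fails. We use the following consequence of Post's classification [16]. Consider a set of nonconstant monotone Boolean functions that are neither all disjunctions nor all conjunctions. Under composition with projections, it generates one of

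$$\mathrm{med}(a,b,c),\qquad a\vee(b\wedge c),\qquad a\wedge(b\vee c).$$

Min/max expressions commute with thresholding, so the same holds over $\mathbb R$. The third case is dual to the second, and we treat the first two.

Using two helper samples $\top$ and $\bot$, define operations $\sqcup$ and $\sqcap$ as follows.

- In the first case, $a\sqcup b=\mathrm{med}(a,b,\top)$ and $a\sqcap b=\mathrm{med}(a,b,\bot)$.
- In the second, $a\sqcup b=a\vee(b\wedge b)$ and $a\sqcap b=\bot\vee(a\wedge b)$.

These are max and min whenever $\top$ is the largest sample involved and $\bot$ is the smallest. With two nested loops, the program combines each block of samples by $\sqcup$, and combines the blocks by $\sqcap$. Call the result $f$. It computes $g$ in the same way from fresh samples and helpers. All rates are 1.

The program then samples $x$ and tests that $x$ lies between $f$ and $g$, in either order. In the first case, two weak tests express $\mathrm{med}(f,x,g)=x$. In the second, it tests $f\sqcup g>x$ and $x\ge x\vee(f\wedge g)$.

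Both $f$ and $g$ are 1-Lipschitz for the $\ell_\infty$ norm. After a perturbation, moving $x$ by at most 2 puts it in the closed interval between them. Such a point lies in the closure of the event, because $f\ne g$ whenever the samples are distinct. Thus $\kappa\le2$.

Now fix $\varepsilon$, and use $2^b$ blocks of size $b$ for each of $f$ and $g$. Give $x$ and all block samples input 0. Give the helpers inputs so extreme that $\sqcup$ and $\sqcap$ act as max and min throughout, with probability $1-o(1)$. If $\Psi$ is the distribution function of the noise, then

$$\mathbb P[f>t]=(1-\Psi(t)^b)^{2^b}+o(1).$$

Since $\Psi(0)=\frac12$, both $f$ and $g$ tend to 0 in probability as $b\to\infty$, and the probability of the path tends to 0. Add 1 to every input used by $g$. On this adjacent input, the probability tends to $\Psi(1)-\Psi(0)>0$. □

## 6 Conclusion

For max programs, repairing each run separately is enough to prove privacy. For equal rates it also determines the privacy cost up to a tight logarithmic factor. Ladders and bottlenecks play the part of the "anti-couplings" suggested in [1], since Lemma 4.5 and Proposition 3.2 turn them into inputs that witness privacy loss.

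We leave open the addition of real-valued outputs and of samples that read no input, as well as the complexity when the number of variables is not fixed. Theorem 5.2 shows that shift cost does not characterize privacy when both min and max are hidden, but it does not settle decidability in that case.

## 7 Related Work

The closest results are the decision procedures for output-distinct automata, which take linear time for one variable [7] and polynomial space for several [8]. Their connection with couplings is developed in [1, 11]. We take from [1] the view of programs as regular languages of transitions. Ladders and bottlenecks are analogues of the leaking cycles and leaking pairs of [7].

Coupling proofs of SVT and Report Noisy Max appear in [5], and are synthesized in [2]. ShadowDP [17] verifies Report Noisy Max with noise-dependent alignments, building on LightDP [18]. These alignments are injective, and the local alignments of [9] are required to be acyclic for the same purpose. Such methods give much better constants than ours when they succeed, but they are not decision procedures.

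Our rules are the AND/OR precedence constraints of scheduling theory [15], and (F1)–(F3) are standard facts about antimatroids [13]. Lemma 4.7 is in the spirit of the Margulis–Russo formula. The sampling in Lemma 8.2 is modelled on ε-net arguments [12]. The encoding in the proof of Lemma 4.8 resembles the one used for the sunflower lemma [3].

## References

[1] Untitled manuscript on coupling proofs of privacy for DiPA and its extensions. See its Section 6 and Conjecture 4.67.

[2] A. Albarghouthi and J. Hsu. Synthesizing coupling proofs of differential privacy. *POPL*, 2018.

[3] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[4] G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla, and M. Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. *LICS*, 2020.

[5] G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, and P.-Y. Strub. Proving differential privacy via probabilistic couplings. *LICS*, 2016.

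[6] J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.*, 6, 1960.

[7] R. Chadha, A. P. Sistla, and M. Viswanathan. On linear time decidability of differential privacy for programs with unbounded inputs. *LICS*, 2021.

[8] R. Chadha, A. P. Sistla, M. Viswanathan, and B. Bhusal. Deciding differential privacy of online algorithms with multiple variables. *CCS*, 2023.

[9] Z. Ding, Y. Wang, D. Zhang, and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. arXiv:1904.12773, 2019.

[10] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[11] A. Farzan, S. Li, A. Nikolov, and V. Nittoor. Efficient decision procedures for differential privacy via probabilistic couplings. *TPDP*, 2024.

[12] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

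[13] B. Korte, L. Lovász, and R. Schrader. *Greedoids*. Springer, 1991.

[14] M. Lyu, D. Su, and N. Li. Understanding the sparse vector technique for differential privacy. *PVLDB*, 10(6), 2017.

[15] R. H. Möhring, M. Skutella, and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing*, 33(2), 2004.

[16] E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[17] Y. Wang, Z. Ding, G. Wang, D. Kifer, and D. Zhang. Proving differential privacy with shadow execution. *PLDI*, 2019.

[18] D. Zhang and D. Kifer. LightDP: Towards automating differential privacy proofs. *POPL*, 2017.

## 8 Appendix

### 8.1 Proof of Lemma 4.8

If $k=0$, then $G$ enables all of $F$, and $U_t$ is empty. So assume $k\ge1$. Every pair of nested feasible sets between $G$ and $F$ has radius at most $k$, and every chain between them has at most $k$ blocked steps.

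**Lemma 8.1.** *There is a feasible $W$ with $G\subseteq W\subseteq F$ and $|W\setminus G|\le3k^2$ that enables all but at most $k$ elements of $F$.*

*Proof.* Start with $W=G$. Suppose that $S\subseteq F$ consists of $k+1$ elements that $W$ does not enable. Choose a feasible $W'$ between $W$ and $F$ with $|W'\oplus(W\cup S)|\le k$. Then $W'$ meets $S$, so $(W,W')$ is blocked. Also $|W'\setminus W|\le2k+1\le3k$. Replace $W$ by $W'$ and repeat. This can happen at most $k$ times. □

Fix this $W$, and put $s=2^{18}k$.

**Lemma 8.2.** *For every $U\subseteq F\setminus G$ with $|U|\ge8k$, there is a feasible $K$ with $G\subseteq K\subseteq W\cup U$ and $|K\setminus G|\le s$ that enables at least half of $U$.*

*Proof.* Call a feasible $K$ with $G\subseteq K\subseteq W\cup U$ a **key**, and call $|K\setminus G|$ its size.

**A first key.** Let $U_0$ consist of the elements of $U$ enabled by $W$. Since $W\cup U_0$ is feasible, there is a key that differs from $G\cup U_0$ in at most $k$ elements. Its size is at most $2|U|$. It contains, and therefore enables, at least $|U|-2k\ge\frac34|U|$ elements of $U$.

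**Shrinking a key.** Suppose that $K$ has size at most an integer $m$, where $8k\le m\le16|U|$. Let $U'$ consist of the elements of $U$ enabled by $K$. We claim that some key of size at most $m/4$ enables all but $\delta=128|U|\sqrt{k/m}$ elements of $U'$.

Form $S\subseteq U'$ by including each element independently with probability $q=m/(16|U|)$. For each $J\subseteq K\setminus G$ with $|J|\le k$, define the key

$$K_J=(G\cup J\cup S)^\circ,$$

and let $D_J$ consist of the elements of $U'$ that $K_J$ does not enable.

For every $S$, some $J$ satisfies $|S\cap D_J|\le k$. Indeed, $K\cup S$ is feasible, so there is a feasible $H$ between $G$ and $K\cup S$ with $|H\oplus(G\cup S)|\le k$. Take $J=H\setminus(G\cup S)$. Then $H\subseteq K_J$, and hence $S\cap D_J\subseteq S\setminus H$.

Now fix $J$ and a feasible $L\supseteq G$. By (F3), the event $K_J=L$ says that $L\subseteq G\cup J\cup S$ and that $L$ enables no element of $(J\cup S)\setminus L$. This event is unaffected by whether elements that $L$ does not enable belong to $S$. So, conditionally on $K_J$, the elements of $D_J$ still belong to $S$ independently with probability $q$. Markov's inequality applied to $2^{-|S\cap D_J|}$ gives

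$$\mathbb P\big[\,|D_J|\ge\delta,\ |S\cap D_J|\le k\,\big]\le2^k(1-q/2)^\delta\le e^{k-4\sqrt{mk}}.$$

There are at most $(em/k)^k\le e^{2\sqrt{mk}}$ choices of $J$. The probability that the displayed event occurs for some $J$ is therefore at most $1/e$. Also, $|S|>m/8$ with probability at most $1/2$. Choose $S$ avoiding both events, and then choose $J$ with $|S\cap D_J|\le k$. We obtain $|D_J|<\delta$, and $K_J$ has size at most $k+m/8\le m/4$. This proves the claim.

**Iteration.** Let $i\ge0$ be least with $4^is\ge2|U|$. If $i=0$, the first key suffices. Otherwise $4^is<8|U|$, and we apply the claim with $m=4^is,4^{i-1}s,\dots,4s$. The final key has size at most $s$. The number of enabled elements lost is at most

$$128|U|\sqrt{k/s}\,\sum_{j\ge1}2^{-j}=|U|/4.\qquad\square$$

*Proof of Lemma 4.8.* Let $\mu$ be the law of $Y$ conditioned only on $\{Y>t+6\}=G$ and $\{Y>t\}=F$. It is a product measure. Each coordinate in $F\setminus G$ has a density on $(t,t+6]$ that is at least $e^{-6}/6$ and has a 1-Lipschitz logarithm.

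For feasible $A$ between $G$ and $F$, let $E_A=\{y\in E:\{y>t+2\}=A\}$. These events partition $E$ up to a $\mu$-null set. On $E_A$, the set $U_t$ equals the set $U(A)$ of elements of $F$ that $A$ does not enable.

Call $A$ **large** if $|U(A)|\ge8k$. For large $A$, fix a key $K(A)$ for $U(A)$ from Lemma 8.2, and let $T(A)$ consist of the elements of $U(A)\setminus K(A)$ that $K(A)$ enables. For other $A$, let $T(A)=\emptyset$. In both cases,

$$|U(A)|\le2|T(A)|+2s.\tag{1}$$

**Step 1: raising the key.** Fix a large $A$, and write $K=K(A)$ and $D=K\setminus G$. Order $D$ so that it extends a legal order of $G$. Draw $X$ and $X'$ independently from $\mu$. Let $X''$ equal $\max(X,X')$ on $D$ and $X$ elsewhere. The law of $X''$ has density at most $2^{|D|}$ with respect to $\mu$.

Suppose that $X\in E_A$, and that the coordinates of $X'$ on $D$ lie in $(t+4,t+6]$ and strictly decrease in the chosen order. This has probability at least $\mu(E_A)\,(2e^{-6}/6)^{|D|}/|D|!$.

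In this case $X''\in E$ by (F4). A coordinate that was raised lies below $G$ and below its predecessors in $D$, which together enable it. A coordinate that was not raised lies below everything that was above it before. So $X''$ belongs to

$$E'=\{y\in E_{A\cup K}:y_i>t+4\text{ for all }i\in K\},$$

and therefore $\mu(E')\ge(6e^6s)^{-s}\mu(E_A)$.

**Step 2: raising any subset of $T(A)$.** Let $T\subseteq T(A)$. On $E'$, the coordinates in $T$ lie in $(t,t+2]$. Add 2 to each of them. They remain below $K$, which enables them, so the result lies in $E_{A\cup K\cup T}$. This translation multiplies the density of $\mu$ by at least $e^{-2|T|}$. Hence

$$\mu(E_{A\cup K(A)\cup T})\ge(6e^6s)^{-s}e^{-2|T|}\mu(E_A).\tag{2}$$

**Step 3: recovering $A$ and $T$.** Put $A'=A\cup K(A)\cup T$ and $J=K(A)\setminus(A\cup U(A))$. The set $A'\setminus J$ consists of $A$ and some elements that $A$ does not enable. By (F3), $A=(A'\setminus J)^\circ$. Then $T=A'\setminus(A\cup K(A))$. Thus $A'$ and $J$ determine $(A,T)$.

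Moreover, $J$ is a subset of the fixed set $W\setminus G$, and has at most $s$ elements. Each $A'$ therefore arises from at most $(3k^2+1)^s\le(4k^2)^s$ pairs $(A,T)$.

**Step 4: summing.** Summing (2) over all large $A$ and all $T\subseteq T(A)$ gives

$$\sum_{A\text{ large}}(1+e^{-2})^{|T(A)|}\mu(E_A)\le(24e^6sk^2)^s\,\mu(E).$$

The other sets $A$ add at most $\mu(E)$ to this sum. Since $1+e^{-2}\ge e^{1/8}$, Jensen's inequality shows that the expectation of $|T(A)|$ under $\mu$, conditioned on $E$, is at most

$$8\log\big(1+(24e^6sk^2)^s\big).$$

With (1) and $s=2^{18}k$, this proves the lemma. □

### 8.2 Proof of Proposition 4.10

Let $m=\lfloor\log(s!)/8\rfloor$. Take samples $c_1,\dots,c_s$ and two further disjoint sets $U,V$ of $m$ samples each. Impose the rules

$$y_u<y_{c_i}\quad(u\in U,\ i\ge1),\qquad y_{c_i}<\max(y_{c_{i-1}},y_v)\quad(v\in V,\ i\ge2).$$

A path that stores every sample can test these rules. With $\alpha=\min_Vy$ and $\beta=\max_Uy$, they say that $y_{c_i}>\beta$ for all $i$, and that $y_{c_i}<\max(y_{c_{i-1}},\alpha)$ for $i\ge2$.

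**Shift cost.** Let $y\in E$ and $\|\Delta\|_\infty\le1$, and let $\alpha',\beta'$ be the corresponding values for $y+\Delta$. We repair $y+\Delta$ by changing only the $c_i$.

If $\alpha>\beta$ and $\alpha'>\beta'$, take an increasing piecewise linear bijection $\psi$ with $\psi(\alpha)=\alpha'$, $\psi(\beta)=\beta'$ and $|\psi(t)-t|\le1$ for all $t$. Assigning $\psi(y_{c_i})$ to $c_i$ gives a point of $E$.

Otherwise $\alpha\le\beta+2$. The values $\max(y_{c_i},\beta+2)$ are then nonincreasing in $i$ and exceed $\beta'$. Assigning them to the $c_i$ gives a point in the closure of $E$.

In both cases, each $c_i$ moves by at most 3 from its value in $y+\Delta$. Hence $\kappa\le3s$.

**Privacy cost.** Take $\varepsilon=1$. The rules hold if $V$ lies above 1, $U$ lies below $-1$, and every $c_i$ lies in $(-1,1)$. Thus $p_1(0)\ge e^{-4m-s}$.

Let $a$ be $-8$ on $V$, $8$ on $U$, and $0$ elsewhere. If $\alpha>\beta$, then all of $V$ is positive or all of $U$ is negative, which has probability at most $2e^{-8m}$. If $\alpha\le\beta$, the rules force $y_{c_1}>\dots>y_{c_s}$, which has probability $1/s!\le e^{-8m}$. So $p_1(a)\le3e^{-8m}$, and

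$$\mathrm{cost}(E)\ge\frac{4m-s-\log3}8=\Big(\frac1{16}-o(1)\Big)s\log s.\qquad\square$$

### 8.3 Proofs for Section 4.4

*Proof of Lemma 4.12.* Each blocked step has radius at least 1, which proves the claim for ladders. In a bottleneck, every feasible subset of $F$ misses $U$ or contains $V$. It therefore differs from $U$ in at least $m$ elements, and $\mathrm{rad}(\emptyset,F)\ge m$.

Now suppose that there is no ladder or bottleneck of size $m$.

**Claim.** Let $W\subseteq F$ be feasible sets, and let $U$ consist of the elements of $F$ that $W$ does not enable. If $|U|\ge m^m$, there is $X\subseteq F\setminus(W\cup U)$ with $|X|<m$ such that $W\cup X$ enables an element of $U$.

Suppose not. For $X\subseteq X_0=F\setminus(W\cup U)$, put

$$\Phi(X)=(W\cup X\cup U)^\circ,\qquad c(X)=|\Phi(X)\cap U|.$$

The set $W\cup X$ is feasible, so by (F3), $c(X)>0$ implies $|X|\ge m$. Also $c(X_0)=|U|\ge m^m$. For $j=1,\dots,m$, choose an inclusion-minimal $X_j\subseteq X_{j-1}$ with $c(X_j)\ge m^{m-j}$.

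Take $V\subseteq X_j$ of size $m$. Let $U'$ consist of the elements of $\Phi(X_j)\cap U$ that lie in no $\Phi(X_j\setminus\{v\})$ with $v\in V$. A feasible subset of $\Phi(X_j)$ that omits $v\in V$ lies in $\Phi(X_j\setminus\{v\})$, and so misses $U'$. Thus $(U',V)$ is a bottleneck, and $|U'|<m$. By minimality of $X_j$,

$$c(X_j)\le(m-1)+m(m^{m-j}-1)<m^{m-j+1}\le c(X_{j-1}).$$

So $\Phi(X_{j-1})$ contains an element of $U$ outside $\Phi(X_j)$. By (F3), $\Phi(X_j)$ does not enable it. The chain $\Phi(X_m)\subseteq\dots\subseteq\Phi(X_0)$ is then a ladder of size $m$. This contradiction proves the claim.

Given feasible $G\subseteq F$, start with $W=G$. While the claim applies, add $X$ and one element of $U$ that $W\cup X$ enables. Each round is a blocked step that adds at most $m$ elements, so there are fewer than $m$ rounds. At the end, $|W\setminus G|\le m^2$ and $|U|<m^m$.

For any $A$ between $G$ and $F$, the set $(A\cup W)\setminus U$ is feasible by (F2). Hence $\mathrm{rad}(G,F)\le m^2+m^m\le2m^m$. A chain has fewer than $m$ steps of positive radius, so $w(E)\le2m^{m+1}$. □

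*Proof of Lemma 4.13.* By Büchi's theorem [6], a formula of monadic second-order logic (MSO) over finite words can be effectively converted to an equivalent finite automaton, with free set variables encoded as markings. It therefore suffices to give formulas that depend only on $r$. We identify each sample with its position in the path.

**Bottlenecks.** Membership of a sample in a support is reachability in the data-flow graph on pairs (position, variable). This is expressible in MSO using $r$ set variables, and hence so is the relation "$F$ enables $u$". A set $F$ is feasible exactly when each proper subset $G$ enables some element of $F\setminus G$. For one direction, take the first element outside $G$ in a legal order; for the other, build a legal order greedily. The path is live exactly when $N$ is feasible. The definition of a bottleneck is now an MSO formula.

**Ladders.** Let $O$ be a set of max positions. In the **$O$-execution**, a max transition copies its first argument if its position is in $O$, and its second argument otherwise. Every variable then holds one known sample. Define a digraph $D_O$ on $N$ as follows.

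- Each max transition contributes an edge from the copied sample to the discarded one.
- Each test contributes an edge from its left sample to its right sample.
- Loops are dropped unless they come from strict tests.

Every topological order of $D_O$ is legal. Indeed, for values that strictly decrease in that order, the true execution is the $O$-execution and passes all tests. Conversely, every legal order of $N$ is a topological order of $D_O$ when $O$ records its true winners.

Call an edge $v\to u$ **critical** if some test whose left sample is $v$ gives a rule $(u,B)$. Accept a set $M$ of positions if there is an $O$ such that:

1. $D_O$ is acyclic;
2. the positions in $M$ contribute critical edges with pairwise disjoint endpoints;
3. after the reverses of these edges are added, their endpoint pairs are the only nontrivial strongly connected components.

The edges of $D_O$ are MSO-definable from $O$, and hence so are these conditions.

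Suppose that $M$ is accepted. Order the components topologically, placing $v$ before $u$ in each pair. This is a topological order of $D_O$, so it is legal and the path is live. For each pair, $v$ is the first element of $B$ for some rule $(u,B)$. The prefix before $v$ therefore does not enable $u$. The prefixes just before and just after the pairs form a ladder of size $|M|$.

Conversely, take a ladder of size $m$ in a live path, and extend it to a legal order of $N$ using (F1). In each blocked step $(G,F)$, choose $u\in F$ that $G$ does not enable. Let $v$ be the last element of the shortest prefix that enables $u$. Then $v\in F\setminus G$, and $v$ precedes $u$. Move $u$ to just after $v$. The order remains legal, and the sets of the ladder remain prefixes.

Let $O$ record the true winners for the resulting order. For each chosen pair, swapping $v$ and $u$ would make the order illegal, so $v\to u$ is an edge of $D_O$. It is critical, because $v$ is the first element of $B$ for some rule $(u,B)$. The pairs are disjoint, and each pair is consecutive in a topological order, so condition 3 holds. Marking one position for each of these edges gives an accepted set of size at least $m$. □
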